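# A finitely terminating Benders scheme for infinite-horizon stochastic linear programs with fractional recourse

Claude

*Autonomous unpublished manuscript*

**Abstract** We study discounted infinite-horizon stochastic linear programs with finitely many i.i.d. scenarios and explicit bounds on the variables, which may grow polynomially in time. The convergence theorem of Nannicini, Traversi and Wolfler Calvo for the B² algorithm is asymptotic and requires relatively complete recourse. We only require that the problem stay feasible when, after each stage, an adversary moves the state a fixed fraction $\sigma>0$ of the way towards any point of the state polytope. Relatively complete recourse is the case $\sigma=1$. Given sets that witness this condition, a deterministic variant of B² stops with a policy that is feasible on every sample path and with deterministic bounds that differ by at most $\epsilon$. For a fixed rational instance with constant bounds and a constant state polytope in $\mathbb R^n$, the witness can be computed, the policy is stationary, and $O(\epsilon^{-n/2}\log^n(1/\epsilon))$ linear programs suffice. No Lipschitz assumption is made on the value function.

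**Keywords** Benders Decomposition · Stochastic Programming · Relatively Complete Recourse · Complexity

## 1 Introduction

In planning problems that are repeated indefinitely, a decision can have two kinds of delayed consequences: it can raise future costs, and it can make future constraints impossible to satisfy. Discounting controls the first kind, but not the second. A storage level that leads to a shortage a hundred stages later is infeasible, however small the weight of that stage in the objective. Analyses of infinite-horizon decomposition methods usually exclude this difficulty by assuming *relatively complete recourse*, which means that every feasible decision has a feasible continuation.

Nannicini, Traversi and Wolfler Calvo [15] make this assumption in their analysis of B², an infinite-horizon version of stochastic dual dynamic programming (SDDP) [17]. Their main theorem states that the policy of B² converges almost surely to an $\epsilon$-optimal one, and that the reported gap is valid at an approximate confidence level. It gives no rate, and the upper bound relies on a heuristic policy for the tail of the horizon. The recourse assumption cannot be removed by the usual finite-horizon devices. Section 5 gives a one-dimensional instance on which no finite number of feasibility cuts, and no finite discounted penalty, produces a feasible policy.

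This paper replaces the assumption by *fractional recourse*: the problem must remain feasible if, after every stage, the state is moved a fraction $\sigma$ of the way towards an arbitrary point of the state polytope. At $\sigma=1$ this is relatively complete recourse, and at $\sigma=0$ it is plain feasibility. Equality constraints are allowed, and no interior point is needed. For finitely many i.i.d. scenarios, with the growth bounds of [15] imposed as constraints, we give a deterministic variant of B² with the following properties.

- For every $\sigma>0$ it stops after an explicitly bounded number of linear programs (LPs). Together with sets that witness fractional recourse, its output defines an exactly feasible policy and a deterministic gap of at most $\epsilon$. Under relatively complete recourse, the state polytopes themselves are the witness.
- For a fixed rational instance with fractional recourse, constant bounds and a constant state polytope in $\mathbb R^n$, neither $\sigma$ nor the witness has to be supplied. The number of LPs is $O(\epsilon^{-n/2}\log^n(1/\epsilon))$. The best earlier infinite-horizon bounds that we know have exponent $n$ [10] or $n+1$ [13], and need both recourse and Lipschitz cuts.
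- Without any recourse assumption, the lower bounds converge to the optimal value as the tolerances go to zero, and infeasibility is detected in finite time.

These results concern the variant, not the sampled algorithm of [15]. Its subproblems couple the scenarios of one stage, and the bound is exponential in $n$.

Section 2 gives the model and the assumptions. Section 3 writes the decomposition in terms of sets. Section 4 contains the algorithm, the upper bound and the main theorem. Section 5 examines the assumptions, and Section 6 concludes.

**Literature review.** Infinite-horizon SDDP with shared cuts is also developed in [23]. Following the finite-horizon analysis of Lan [12], Ju and Lan [10] obtain a bound of order $\epsilon^{-n}$, up to logarithms, under an extended form of relatively complete recourse. Leclère [13] shows that with recourse, Lipschitz cuts and random sampling, the expected number of iterations whose policy is not $\epsilon$-optimal is $O(\epsilon^{-(n+1)})$. This does not give a stopping test. For finite horizons, dimension-free bounds are known under strong convexity [1], and a lack of recourse can be handled by feasibility cuts [7] or by exact penalization [24].

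In control theory, feasibility over an infinite horizon is studied through invariant sets. Blanchini [3] obtains them by imposing a contraction, and Rungger and Tabuada [20] by adding a small artificial disturbance. Our assumption is a relative version of the latter device. These methods compute complete predecessor sets, whose descriptions can grow exponentially with the number of iterations. Geometric convergence of such iterations under an interiority condition is proved in [14].

Several tools used below are borrowed. Inner approximations and deterministic forward passes appear in [18,2], and subproblems that couple scenarios appear in dual SDDP [8]. The mixing argument of Lemma 4 follows a classical idea for concave operators [11]. The square-root grid behind the exponent $n/2$ comes from polyhedral approximation of convex bodies [6,4]. Multiplicative approximation with geometric grids of weights comes from work on Pareto sets [16,5]; we apply it to the slacks of the state polytope.

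## 2 Problem formulation and assumptions

At stage $t\ge0$ we observe a scenario $k$, then choose an action $x_t$ and a state $y_t\in\mathbb R^n$, $n\geq1$. The triple $(y_{t-1},x_t,y_t)$ must lie in a polyhedron $P_k$, and the cost is $\delta^t(c_k^\top x_t+h_k^\top y_t)$, where $0<\delta<1$. The state $y_{-1}$ is given, and stage 0 has its own deterministic scenario $k=0$. We minimize the expected total cost over nonanticipative policies that satisfy all constraints on all sample paths. The model of [15] is the case

$$P_k=\{(\bar y,x,y):\ Ax+Gy\ge b_k+T\bar y,\ \ Dx\ge d_k,\ \ Wy\ge w_k\},$$

with costs independent of $k$. Two assumptions hold throughout.

**(H1)** The scenarios at stages $t\ge1$ are i.i.d. in $K=\{1,\dots,\kappa\}$, with probabilities $p_k>0$.

**(H2)** Bounds $\|x_t\|_\infty,\|y_t\|_\infty\le U(t+1)^\theta$, with $\theta\geq 0$ an integer, are part of the constraints.

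Assumption (H1) combines (A1) and (A3) of [15]. Their (A2) says that imposing bounds of the form (H2) does not change the solution.

For each $t\ge0$ we are given a nonempty polytope $Y_t$ containing every state that can be reached at stage $t$, and we put $Y_{-1}=\{y_{-1}\}$. Let $P_{t,k}$ be the polytope of triples $(\bar y,x,y)\in P_k$ that satisfy the stage-$t$ bounds and have $\bar y\in Y_{t-1}$, $y\in Y_t$. We call an instance *stationary* if $\theta=0$ and $Y_t=Y$ for all $t\geq0$. For $E\subseteq Y_{t+1}$, define

$$\mathrm{Pre}_t(E)=\{\bar y\in Y_t:\ \text{for every }k\in K\text{ there is }(\bar y,x,y)\in P_{t+1,k}\text{ with }y\in E\}.$$

The next assumption is used only where it is stated.

**(H3)** *(Fractional recourse.)* There are $\sigma\in(0,1]$ and compact sets $F_t\subseteq Y_t$ such that $F_0$ contains a feasible stage-0 state and

$$(1-\sigma)F_t+\sigma Y_t\subseteq \mathrm{Pre}_t(F_{t+1}),\qquad t\ge0. \tag{1}$$

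We call $(F_t)$ a *reserve* with fraction $\sigma$. It describes a way to stay feasible, with no requirement on cost.

Relatively complete recourse, with the bounds (H2) in force, says that $F_t=Y_t$ is a reserve with $\sigma=1$. If recourse is assumed only at reachable states, take $Y_t$ to be their convex hull.

Small fractions require much less. Suppose that, in a stationary instance, some policy remains feasible when an arbitrary error of norm at most $\zeta$ is added to the state after each stage. Only errors that keep the state in $Y$ need be considered. Since $(1-\sigma)f+\sigma y=f+\sigma(y-f)$, the closures of the sets of states chosen by this policy form a reserve whenever $\sigma\operatorname{diam}Y\le\zeta$.

We also normalize the costs. By (H2), there are $\gamma\in[\delta,1)$ and $M>0$ such that, for all $t$ and $k$,

$$\ell_{t,k}(x,y):=\frac12+\frac{\delta^t(c_k^\top x+h_k^\top y)}{M(1-\gamma)\gamma^t}\in[0,1]\qquad\text{on }P_{t,k}.$$

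Any $\gamma\in(\delta,1)$ is possible, and we take $\gamma=\delta$ when $\theta=0$. A policy with normalized cost $v=\mathbb E\sum_t(1-\gamma)\gamma^t\ell_{t,k_t}$ has original cost $M(v-1/2)$. In Sections 3 and 4 all costs are normalized, so accuracy $\epsilon$ means $M\epsilon$ in the original units. We write $v^*$ for the optimal value, with $v^*=+\infty$ if there is no feasible policy.

## 3 Benders decomposition on sets: preliminaries

Without recourse, the value function can be infinite on part of $Y_t$, so we approximate its epigraph. Put $Q_t=Y_t\times[0,2]$. A point $q=(y,z)\in Q_t$ consists of a state and a budget for the cost after stage $t$.

Points $q_k=(y_k,z_k)\in Q_{t+1}$, $k\in K$, are *successors* of $q$ if there are actions $x_k$ with

$$(y,x_k,y_k)\in P_{t+1,k}\quad(k\in K),\qquad z\ge\sum_{k\in K}p_k\big((1-\gamma)\ell_{t+1,k}(x_k,y_k)+\gamma z_k\big). \tag{2}$$

The tuples $(q,q_1,\dots,q_\kappa)$ with this property form a polytope $\Gamma_t$. For $E\subseteq Q_{t+1}$, let $\Phi_t(E)$ be the set of $q\in Q_t$ that have successors all lying in $E$. For compact $E\subseteq Q_0$, the master problem is

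$$\mathrm{MP}(E)=\min\{(1-\gamma)\ell_{0,0}(x,y)+\gamma z:\ (y_{-1},x,y)\in P_{0,0},\ (y,z)\in E\}.$$

Let $E_t^*$ be the set of $(y,z)\in Q_t$ such that some feasible continuation from $y_t=y$ satisfies $\mathbb E\sum_{j>t}(1-\gamma)\gamma^{j-t-1}\ell_{j,k_j}\le z$.

Given compact sets $J_t\subseteq Q_t$, the *greedy policy* for $(J_t)$ takes its decision at stage $t$ in scenario $k$ by solving

$$\min\{(1-\gamma)\ell_{t,k}(x,y)+\gamma z:\ (y_{t-1},x,y)\in P_{t,k},\ (y,z)\in J_t\}. \tag{3}$$

The following proposition is the source of both our bounds.

**Proposition 1** *(a) We have $E_t^*\subseteq\Phi_t(E^*_{t+1})$, and $\mathrm{MP}(O)\le v^*$ for every compact $O$ with $E_0^*\subseteq O\subseteq Q_0$. If the instance is feasible, every $E_t^*$ is nonempty.*

*(b) If $J_t\subseteq\Phi_t(J_{t+1})$ for all $t\geq0$ and $\mathrm{MP}(J_0)<\infty$, then the greedy policy for $(J_t)$ is feasible on every sample path, and its cost is at most $\mathrm{MP}(J_0)$.*

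*Proof* For (a), split a feasible continuation, or a feasible policy, into its first decision and the remainder. The normalized cost of the remainder lies in $[0,1]$ and can serve as the budget of the state reached. This gives the first two claims. A feasible policy that visits $y$ at stage $t$ shows that $(y,1)\in E_t^*$.

For (b), let $(y_t,z_t)\in J_t$ be chosen in (3). This point has successors in $J_{t+1}$. Hence (3) is feasible at stage $t+1$ in every scenario, and by (2) its expected optimal value is at most $z_t$. By induction, the policy is defined at all stages and

$$\mathbb E\Big[\sum_{j\le t}(1-\gamma)\gamma^j\ell_{j,k_j}+\gamma^{t+1}z_t\Big]\le \mathrm{MP}(J_0).$$

Use $z_t\ge0$ and let $t\to\infty$. □

A reserve extends to the budget coordinate. Set

$$\bar\sigma=\min\{\sigma,(1-\gamma)/2\},\qquad \bar F_t=F_t\times\{2\}.$$

**Lemma 1** *Under (H3), $(1-\bar\sigma)\bar F_t+\bar\sigma Q_t\subseteq\Phi_t(\bar F_{t+1})$.*

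*Proof* Let $(y,z)$ belong to the left-hand side. Since $\bar\sigma\le\sigma$ and $F_t\subseteq Y_t$, we have $y\in(1-\sigma)F_t+\sigma Y_t$. So (1) provides feasible decisions with states $y_k\in F_{t+1}$. Moreover, $z\ge2-2\bar\sigma\ge(1-\gamma)+2\gamma$, so (2) holds with $z_k=2$. □

We measure errors through slacks. The algorithm uses stages $0,\dots,\tau$ only. For these stages, write $Q_t=\{q:s^t(q)\ge0\}$, where $s^t:\mathbb R^{n+1}\to\mathbb R^m$ is affine and scaled so that $s^t\le\mathbf 1$ on $Q_t$. Inequalities may be repeated to make $m$ the same at all these stages. We omit the superscript when the stage is clear. For $a,q\in Q_t$ and $\nu\in(0,1]$, evaluating $s$ at $(a-(1-\nu)q)/\nu$ gives

$$(1-\nu)s(q)\le s(a)\iff a\in(1-\nu)q+\nu Q_t. \tag{4}$$

Finally, we need Hoffman's error bound [9] in the form of [22, Thm. 10.5]. Let $\Lambda_H$ be the number of columns of a matrix $H$, times the largest absolute entry in the inverse of a nonsingular submatrix of $H$. If $Hw\le b$ and the system $Hw'\le b'$ is solvable, then it has a solution with $\|w-w'\|_\infty\le\Lambda_H\|b-b'\|_\infty$.

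We apply this to the following sets, for $b\in\mathbb R^m_+$:

$$\Delta_t(b)=\{0\}\cup\big\{\vartheta\,(1,s(q),s(q_1),\dots,s(q_\kappa)):\ 0<\vartheta\le1,\ (q,q_1,\dots,q_\kappa)\in\Gamma_t,\ \vartheta s(q)\le b\big\}.$$

Multiplying the constraints of $\Gamma_t$ by $\vartheta$ describes $\Delta_t(b)$ by a linear system, with auxiliary variables $\vartheta q,\vartheta q_k,\vartheta x_k$. Boundedness forces all variables to vanish when $\vartheta=0$. The vector $b$ appears only on the right-hand side, and zero is always a solution. Thus there is $\Lambda\ge1$ such that, for all $t<\tau$ and $b,b'\geq0$,

$$\text{every point of }\Delta_t(b)\text{ is within }\ell_\infty\text{-distance }\Lambda\|b-b'\|_\infty\text{ of }\Delta_t(b'). \tag{5}$$

No recourse assumption is involved. For rational data we choose $\gamma$ and $M$ rational, and we take for $\Lambda$ a power of two given by the standard determinant bound. Then $\log\Lambda$ is at most a constant times the largest encoding length of these one-stage systems.

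## 4 Description of the algorithm and convergence

We first describe the algorithm, then construct a feasible policy from its output, and finally prove the main theorem.

### 4.1 Description of the algorithm

The inputs are $\sigma,\epsilon\in(0,1]$. The algorithm does not use the reserve and is defined whether or not (H3) holds. Let $\tau\ge1$ be the least integer with $2(1-\bar\sigma)^\tau\le\epsilon$, and put

$$r_t=(1-\bar\sigma)^{\tau-t}\ \ (t\le\tau),\qquad \lambda_t=\frac{\bar\sigma r_{t+1}}2\ \ (t<\tau),\qquad \eta=\frac{\lambda_0}{(4\Lambda)^{\tau}},\qquad L=\ln\frac{2(n+1)}{\eta}.$$

Then $\bar\sigma\epsilon/4<\lambda_0\le\lambda_t\le1/4$ and $\eta\le\lambda_0/4$. In particular,

$$\tau\le\Big\lceil\frac{\ln(2/\epsilon)}{\bar\sigma}\Big\rceil,\qquad 4\le L\le\tau\ln(4\Lambda)+\ln\frac{8(n+1)}{\bar\sigma\epsilon}. \tag{6}$$

Let $\rho_t$ be the power of two with $\lambda_t/4<\rho_t^2\le\lambda_t$. Write $\beta_t=1+\rho_t$ and $\bar s=s+\eta\mathbf1$.

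For each stage, the algorithm keeps a polytope $O_t\subseteq Q_t$ defined by cuts and a finite set $I_t\subseteq Q_t$ of accepted points. For $t<\tau$, a point $a\in Q_t$ is *covered* if

$$\bar s(q)\le(1+\lambda_t)\bar s(a)\quad\text{for some }q\in\operatorname{conv}I_t. \tag{7}$$

This is tested by an LP. At stage $\tau$, every point is covered.

**Probes.** Suppose that $a$ is not covered. Then there is a nonzero $\mu\geq0$, with at most $n+1$ nonzero entries, such that

$$\mu^\top\bar s(q)>(1+\lambda_t)\,\mu^\top\bar s(a)\qquad\text{for all }q\in I_t. \tag{8}$$

If $I_t$ is empty, any unit vector will do. Otherwise, Farkas' lemma applied to (7) gives some $\mu\ge0$ satisfying (8). To reduce its support, minimize $\mu^\top\bar s$ over the polytope $\{\bar s\ge0\}\subset\mathbb R^{n+1}$, and let $v\ge0$ be the minimum. A basic optimal dual solution $\mu'\ge0$ has at most $n+1$ nonzero entries and satisfies $\mu'^\top\bar s=\mu^\top\bar s-v$ identically. Since $v\geq0$, it also satisfies (8).

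Let $\hat\alpha_i$ be proportional to $\mu_i/\bar s_i(a)$, with $\max_i\hat\alpha_i=1$. Let $j_t$ be the least integer with

$$\beta_t^{-j_t}\le\frac{\rho_t^2\eta^2}{8(n+1)}. \tag{9}$$

Round each nonzero $\hat\alpha_i$ up to the nearest element of $\{1,\beta_t^{-1},\dots,\beta_t^{-j_t}\}$. The resulting vector is the *probe* $\alpha=\mathtt{Probe}(t,a)$.

**Stage problems and cuts.** Let $\varphi_t$ be the piecewise linear interpolant of $u\mapsto u^2/(1+\beta_t)$ at the integer powers of $\beta_t$. Its slope on $[\beta_t^j,\beta_t^{j+1}]$ is $\beta_t^j$. It is therefore convex, and its subgradients at $u>0$ lie in $[u/\beta_t,u]$. The stage problem for a probe $\alpha$ is

$$\mathrm{SP}(t,\alpha):\qquad\min\Big\{\sum_i\alpha_i\varphi_t(\bar s_i(q)):\ (q,q_1,\dots,q_\kappa)\in\Gamma_t,\ \ q_k\in O_{t+1}\ (k\in K)\Big\}.$$

This is an LP, since only $O(L/\rho_t)$ pieces of $\varphi_t$ meet $[\eta,1+\eta]$. The incoming point $q$ is a variable: the forward pass transmits a probe instead of a state.

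Let $(\hat q,\hat q_1,\dots,\hat q_\kappa)$ be optimal, and put $\hat u=\bar s(\hat q)$. The optimal dual multipliers provide subgradients $g_i\in\partial\varphi_t(\hat u_i)$ for which the first-order optimality condition holds. With $e_i=\alpha_ig_i$, this condition is the Benders cut

$$e^\top\bar s(q)\ge e^\top\hat u\qquad\text{for all }q\in\Phi_t(O_{t+1}). \tag{10}$$

To control encoding lengths, we round each $e_i$ on the left up, and the right-hand side down. Each number changes by a factor of at most $1+\lambda_t/8$ and keeps $O(\log(1/\lambda_t))$ significant binary digits. The cut remains valid because $\bar s\ge0$ on $Q_t$. Every $a\in Q_t$ that satisfies the rounded cut satisfies

$$(1+\lambda_t/8)^2\,e^\top\bar s(a)\ge e^\top\hat u. \tag{11}$$

**Algorithm 1**

1. Set $O_t\leftarrow Q_t$ for $t\le\tau$, and $I_t\leftarrow\emptyset$ for $t<\tau$.
2. Solve $\mathrm{MP}(O_0)$. If it is infeasible, stop and report infeasibility. Otherwise, let $LB$ be its value and $a_0=(y,z)$ its optimal point in $O_0$.
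3. If $a_0$ is covered, stop and return $LB$ and $I_0,\dots,I_{\tau-1}$.
4. Call $\mathtt{Refine}(0,\mathtt{Probe}(0,a_0))$ and go to step 2.

**Algorithm 2** $\mathtt{Refine}(t,\alpha)$

1. Solve $\mathrm{SP}(t,\alpha)$. If it is infeasible, stop Algorithm 1 and report infeasibility.
2. *(Forward step.)* If some $\hat q_k$ is not covered at stage $t+1$, call $\mathtt{Refine}(t+1,\mathtt{Probe}(t+1,\hat q_k))$ and go to step 1.
3. *(Backward step.)* Add $\hat q$ to $I_t$, add the rounded cut (10) to $O_t$, and return.

By Proposition 1(a) and induction, $E_t^*\subseteq O_t$ at all times. In a stationary instance $E_t^*$ does not depend on $t$, so each cut may also be added at all other stages, as in B². The analysis below holds with or without this sharing.

The next lemma is the reason for the exponent $n/2$. A grid of relative mesh about $\sqrt{\lambda_t}$ suffices for accuracy $\lambda_t$.

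**Lemma 2** *No two calls to $\mathtt{Refine}$ have the same arguments $(t,\alpha)$.*

*Proof* Suppose that an uncovered point $a$ at stage $t$ produces a probe $\alpha$ already used at that stage. All calls still active belong to earlier stages, so the previous call with arguments $(t,\alpha)$ returned before $a$ was computed. It added a point $\hat q$ to $I_t$ and a cut to $O_t$. Thus (8) holds at $\hat q$, and (11) holds because $a\in O_t$.

Drop the index $t$ from $\lambda_t,\rho_t,\beta_t$. All sums below run over the common support of $\mu$, $\hat\alpha$ and $\alpha$. Define

$$u=(1+\lambda/8)^2\bar s(a),\qquad d=\hat u-u,\qquad \alpha_i'=\frac{e_i}{\hat u_i}\in[\alpha_i/\beta,\alpha_i],\qquad S=\sum_i\hat\alpha_iu_i^2.$$

We have $\eta\le u_i\le2$, and $S\ge\eta^2$ because $\max_i\hat\alpha_i=1$.

Since $\lambda\le1/4$, we have $1+\lambda\ge(1+\lambda/2)(1+\lambda/8)^2$. As $\mu_i$ is proportional to $\hat\alpha_iu_i$, inequalities (8) and (11) give

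$$\sum_i\hat\alpha_iu_id_i>\frac\lambda2S,\qquad \sum_i\alpha_i'(u_i+d_i)d_i\le0.$$

Subtract the second inequality from the first, and maximize each term over $d_i$:

$$\frac\lambda2S<\sum_i\big[(\hat\alpha_i-\alpha_i')u_id_i-\alpha_i'd_i^2\big]\le\frac14\sum_i\frac{(\hat\alpha_i-\alpha_i')^2}{\alpha_i'}\,u_i^2. \tag{12}$$

If $\hat\alpha_i\ge\beta^{-j_t}$, then $\alpha_i'/\hat\alpha_i\in[1/\beta,\beta]$, so $(\hat\alpha_i-\alpha_i')^2/\alpha_i'\le\rho^2\hat\alpha_i$. Otherwise, $\alpha_i'\in[\beta^{-j_t-1},\beta^{-j_t}]$, and the same quotient is at most $2\beta^{-j_t}$. There are at most $n+1$ terms. By (9), the right-hand side of (12) is therefore at most

$$\tfrac14\big(\rho^2S+8(n+1)\beta^{-j_t}\big)\le\tfrac14\rho^2(S+\eta^2)\le\tfrac\lambda2S.$$

This contradicts (12). □

### 4.2 Computation of upper bounds

Assume that Algorithm 1 has returned a bound $LB$. An accepted point may have no feasible continuation, because coverage is approximate and ends at stage $\tau$. We repair this in two steps. The first turns the absolute error $\eta$ into a relative error. The second lets the reserve absorb the relative errors.

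For $t<\tau$, define the polytopes

$$Z_t(\xi)=\{a\in Q_t:\ (1-\lambda_t)s(q)\le s(a)+\xi\mathbf1\ \text{ for some }q\in\operatorname{conv}I_t\},$$

and let $Z_\tau(\xi)=Q_\tau$. Put $\xi_t=(4\Lambda)^t\eta$ and $Z_t=Z_t(\xi_t)$. Multiplying (7) by $1-\lambda_t$ shows that every covered point lies in $Z_t(\eta)$. In particular, $a_0\in Z_0$.

**Lemma 3** *For $t<\tau$, we have $Z_t\subseteq(1-2\lambda_t)\,\Phi_t(Z_{t+1})+2\lambda_tQ_t$.*

*Proof* Each point of $I_t$ has successors that were covered when it was accepted. They remain covered, because accepted points are never removed. By convexity of $\Gamma_t$ and $Z_{t+1}(\eta)$, each point of $\operatorname{conv}I_t$ has successors in $Z_{t+1}(\eta)$.

Let $a\in Z_t$. Choose $q\in\operatorname{conv}I_t$ as in the definition of $Z_t$, with successors $q_k\in Z_{t+1}(\eta)$. Then

$$(1-\lambda_t)\,(1,s(q),s(q_1),\dots,s(q_\kappa))\in\Delta_t(s(a)+\xi_t\mathbf1).$$

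By (5), some point of $\Delta_t(s(a))$ lies within distance $\Lambda\xi_t\le\lambda_0\le\lambda_t$ of this point. Its first coordinate $\vartheta$ is at least $1-2\lambda_t>0$. It therefore has the form $\vartheta(1,s(q'),s(q_1'),\dots,s(q_\kappa'))$, where the $q_k'$ are successors of $q'$. From $(1-2\lambda_t)s(q')\le\vartheta s(q')\le s(a)$ and (4), we get $a\in(1-2\lambda_t)q'+2\lambda_tQ_t$.

It remains to show that $q_k'\in Z_{t+1}$, which is immediate if $t+1=\tau$. Otherwise, use $|\vartheta-(1-\lambda_t)|\le\Lambda\xi_t$ and $0\le s\le\mathbf1$ to obtain

$$(1-\lambda_t)s(q_k)\le\vartheta s(q_k')+\Lambda\xi_t\mathbf1\le(1-\lambda_t)s(q_k')+2\Lambda\xi_t\mathbf1.$$

Since $\lambda_t\le1/4$, this implies $s(q_k)\le s(q_k')+3\Lambda\xi_t\mathbf1$. Hence $q_k'\in Z_{t+1}(\eta+3\Lambda\xi_t)\subseteq Z_{t+1}(\xi_{t+1})$. □

Now suppose that (H3) holds with the fraction $\sigma$ given to the algorithm. Define

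$$J_t=(1-r_t)Z_t+r_t\bar F_t\quad(t\le\tau),\qquad J_t=\bar F_t\quad(t>\tau),\qquad UB=\mathrm{MP}(J_0). \tag{13}$$

The weight of the reserve is at most $\epsilon/2$ at stage 0 and grows geometrically to 1 at stage $\tau$. If the $F_t$ are polytopes, then $UB$ and every greedy decision (3) are computed by an LP.

**Lemma 4** *Under (H3), the sets (13) satisfy $J_t\subseteq\Phi_t(J_{t+1})$ for all $t\ge0$, and $UB\le LB+\epsilon$.*

*Proof* For $t\ge\tau$, the inclusion follows from Lemma 1. Let $t<\tau$, $a\in Z_t$ and $f\in\bar F_t$. By Lemma 3, $a=q+\bar\sigma r_{t+1}(w-q)$ for some $q\in\Phi_t(Z_{t+1})$ and $w\in Q_t$. Using $r_t=(1-\bar\sigma)r_{t+1}$, we obtain the identity

$$(1-r_t)a+r_tf=(1-r_{t+1})q+r_{t+1}\big[(1-\bar\sigma)f+\bar\sigma w'\big],\qquad w'=r_tq+(1-r_t)w\in Q_t.$$

The point $q$ has successors in $Z_{t+1}$. By Lemma 1, the point in square brackets has successors in $\bar F_{t+1}$. Since $\Gamma_t$ is convex, the left-hand side has successors in $J_{t+1}$.

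For the bound, take the last master solution, which has value $LB\geq0$ and point $a_0\in Z_0$. Take also a feasible stage-0 decision with point in $\bar F_0$; its objective value is at most 2. Their combination with weights $1-r_0$ and $r_0$ is feasible for $\mathrm{MP}(J_0)$. Hence $UB\le LB+2r_0\le LB+\epsilon$. □

For a stationary instance, a reserve can be found by a grid elimination of the kind used for viability kernels [21]. This is done once, independently of $\epsilon$.

**Proposition 2** *Given a stationary rational instance that satisfies (H3) for some unknown fraction, one can compute $\sigma'>0$ and a rational polytope $F$ such that $F_t=F$ is a reserve with fraction $\sigma'$.*

*Proof* For $j=1,2,\dots$, initialize $X$ as the finite set of averages of $j$ vertices of $Y$, with repetition allowed. While some $g\in X$ and some vertex $v$ of $Y$ satisfy

$$(1-1/j)g+v/j\notin\mathrm{Pre}(\operatorname{conv}X),$$

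delete $g$ from $X$. Each test is an LP. If the final set $\operatorname{conv}X$ contains a feasible stage-0 state, return it with $\sigma'=1/j$. By convexity, it satisfies (1).

To prove termination, take a reserve with fraction $\sigma$, and let $F^*$ be the closed convex hull of $\bigcup_tF_t$. The set $\mathrm{Pre}(F^*)$ is closed and convex, so it contains $(1-\sigma)F^*+\sigma Y$. Put $F^+=(1-\sigma/2)F^*+(\sigma/2)Y$. Since $(1-\sigma/2)^2\ge1-\sigma$,

$$(1-\sigma/2)F^++(\sigma/2)Y\subseteq\mathrm{Pre}(F^*). \tag{14}$$

For $f\in F^*$, the set $(1-\sigma/2)f+(\sigma/2)Y$ consists of the points of $Y$ whose slacks are at least $1-\sigma/2$ times those of $f$. It is therefore a neighborhood of $f$ relative to $Y$. By compactness, $F^+$ contains all points of $Y$ within some distance $\zeta>0$ of $F^*$.

Every point of $Y$ is a convex combination of initial grid points at distance $O(1/j)$ from it. Indeed, write the point as a convex combination $\sum_v\omega_vv$ of vertices. The vector $j\omega$ lies in the polytope $\{\psi:\lfloor j\omega_v\rfloor\le\psi_v\le\lceil j\omega_v\rceil,\ \sum_v\psi_v=j\}$, whose vertices are integral.

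So, for large $j$, the set $X^*$ of grid points within distance $\zeta$ of $F^*$ satisfies $F^*\subseteq\operatorname{conv}X^*\subseteq F^+$. If also $1/j\le\sigma/2$, then (14) shows by induction that no point of $X^*$ is ever deleted. The procedure succeeds for such $j$. □

### 4.3 Convergence

The preceding results combine into the main theorem.

**Theorem 1** *Assume (H1) and (H2), let $\sigma,\epsilon\in(0,1]$, and put*

$$N=\frac{2(n+1)}{\bar\sigma}\binom{m}{n+1}\left(\frac{28L}{\sqrt{\bar\sigma\epsilon}}\right)^{n},$$

*where $\bar\sigma=\min\{\sigma,(1-\gamma)/2\}$ and $L$ is bounded by (6).*

*(i) Algorithm 1 stops after solving at most $2N+1$ master and stage problems. It either correctly reports infeasibility or returns $LB\le v^*$. For fixed $n$ and rational data, it can be run in time polynomial in $1/\bar\sigma$, $1/\epsilon$, and the encoding length of its parameters and of the data of stages $0,\dots,\tau$.*

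*(ii) If (H3) holds with fraction $\sigma$, the algorithm returns a bound $LB$. The greedy policy for the sets (13) is feasible at every stage of every sample path, and its cost $v$ satisfies*

$$LB\le v^*\le v\le UB\le LB+\epsilon.$$

*(iii) Without assuming (H3), run the algorithm with $\sigma=\epsilon=1/j$ for $j=1,2,\dots$. If the instance is feasible, the lower bounds converge to $v^*$. Otherwise, all but finitely many runs report infeasibility.*

*Proof* (i) We have $\ln\beta_t\ge\rho_t/2$ and $\rho_t^2\ge\eta$. Thus (9) gives

$$j_t+2\le3+\frac2{\rho_t}\ln\frac{8(n+1)}{\eta^3}\le\frac{7L}{\rho_t}\le\frac{14L}{\sqrt{\lambda_t}}.$$

A probe is supported within a set of $n+1$ indices. One of these entries equals 1, and each of the others is zero or one of $j_t+1$ grid values. By Lemma 2, the number of calls at stage $t$ is therefore at most $(n+1)\binom m{n+1}(14L/\sqrt{\lambda_t})^n$. Since $\lambda_t=\lambda_0(1-\bar\sigma)^{-t}$,

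$$\sum_{t<\tau}\lambda_t^{-n/2}\le\frac{\lambda_0^{-n/2}}{1-\sqrt{1-\bar\sigma}}\le\frac2{\bar\sigma}\Big(\frac4{\bar\sigma\epsilon}\Big)^{n/2}.$$

So there are at most $N$ calls. Each master or stage problem starts a call, ends a call, or stops the algorithm. This gives the bound $2N+1$.

Because $E_t^*\subseteq O_t$ at all times, Proposition 1(a) gives $LB\le v^*$. It also shows that all master and stage problems of a feasible instance are feasible.

For fixed $n$, the numbers $\tau$, $L$ and $N$ are polynomially bounded in the stated quantities. So are the encoding lengths of the probes and of the pieces of $\varphi_t$. The nonzero rounded numbers in (10) have $O(\log(1/\lambda_t))$ significant digits and binary exponents of absolute value $O(L)$, however many cuts came before. All master and stage problems therefore have polynomial size. Taking basic solutions, the same holds for the accepted points and for the LPs used in (7) and (8). At most $\kappa+1$ of these auxiliary LPs follow each master or stage problem. Polynomial-time linear programming now gives the time bound.

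(ii) By Lemma 1 and Proposition 1(b), applied to the sets $\bar F_t$, the instance is feasible. Hence the algorithm returns a bound. The claim follows from Lemma 4 and Proposition 1(b).

(iii) Suppose that infinitely many runs return a bound $LB_j$. Pass to a subsequence along which the final master solutions converge and $LB_j$ tends to its lower limit. The horizons of these runs tend to infinity. For each $t$, let $J_t^\infty$ be the compact set of all cluster points of sequences whose $j$-th term lies in the set $Z_t$ of run $j$.

By Lemma 3, each point of $Z_t$ in run $j$ is within $2\lambda_t\operatorname{diam}Q_t\le\operatorname{diam}(Q_t)/j$ of a point with successors in $Z_{t+1}$. Since $\Gamma_t$ is compact, passing to the limit gives $J_t^\infty\subseteq\Phi_t(J_{t+1}^\infty)$. The limit of the master solutions gives $\mathrm{MP}(J_0^\infty)\le\liminf_j LB_j$.

By Proposition 1(b), the instance is feasible and $v^*\le\liminf_jLB_j$. Together with (i), this proves both assertions. □

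**Corollary 1** *Fix a stationary rational instance satisfying (H1)–(H3). From the instance data alone, one can compute an exactly feasible stationary policy, and deterministic bounds certifying that it is $\epsilon$-optimal, by solving $O(\epsilon^{-n/2}\log^n(1/\epsilon))$ LPs as $\epsilon\to0$. The implied constant depends on the instance.*

*Proof* Compute $F$ and $\sigma'$ by Proposition 2, and run Algorithm 1 with fraction $\sigma'$. Neither $m$ nor $\Lambda$ depends on $\epsilon$, so $L=O(\log(1/\epsilon))$ and Theorem 1(i) gives the count.

The operator $\Phi=\Phi_t$ does not depend on $t$. By Lemma 4 and convexity, the polytope $J=\operatorname{conv}(J_0\cup\dots\cup J_\tau)$ satisfies $J\subseteq\Phi(J)$ and $\mathrm{MP}(J)\le LB+\epsilon$. The greedy policy for the constant sequence $J$ is stationary, and Proposition 1(b) applies to it. □

Growing bounds cost only logarithmic factors in Theorem 1, provided that the polytopes $Y_t$ have a bounded number of inequalities, of encoding length $O(t+1)$. For a fixed rational instance and a fixed $\sigma$, we then have $\log\Lambda=O(\tau)$, and hence $N=O(\epsilon^{-n/2}\log^{2n}(1/\epsilon))$.

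## 5 Role of the assumptions

In this section, costs are in their original units.

### 5.1 Feasibility cuts and penalties

Fix $\chi\in(1,1/\delta)$ and take one scenario. Stage 0 chooses any $y_0\in[0,1]$ at cost $-y_0$. Later stages have zero cost and constraints

$$y_t=\chi y_{t-1}-x_t,\qquad 0\le x_t\le(\chi-1)/2,\qquad 0\le y_t\le1.$$

With $Y=[0,1]$, the set $F=\{0\}$ is a reserve with fraction $(\chi-1)/(2\chi)$, so Theorem 1(ii) applies.

A state $y\le1/2$ can be held forever. Above $1/2$, the largest action gives $y_t-1/2=\chi(y_{t-1}-1/2)$. Thus a state survives $t$ further stages exactly when $y\le(1+\chi^{-t})/2$, and the optimal value is $-1/2$.

Consider B² extended with feasibility cuts and initialized with the bound $z\ge0$ on the future cost. If all current cuts hold on $[0,(1+\chi^{-t})/2]\times\mathbb R_+$, then the next Benders cut holds on the same set with $t$ replaced by $t+1$. After any finite number of cuts, the master value is therefore below $-1/2$, and the master chooses $y_0>1/2$. The policy is infeasible at every iteration.

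Now allow violations of the state equation at a discounted price $\Pi\ge1$ per unit. Let $t$ be the least integer with $(\chi\delta)^t\le1/(2\Pi)$. Start at $y_0=(1+\chi^{-t})/2$, use the largest action, and pay at stage $t$ to reduce the state from 1 to $1/2$. The cost is

$$-\frac12-\frac{\chi^{-t}-\Pi\delta^t}2\le-\frac12-\frac{(2\Pi)^{-\omega}}{4\chi},\qquad\text{where }\omega=\frac{\ln\chi}{\ln(1/(\chi\delta))}.$$

So no finite penalty is exact. An error of at most $\epsilon$ in the value requires $\Pi=\Omega(\epsilon^{-1/\omega})$, and $1/\omega\to\infty$ as $\chi\downarrow1$.

### 5.2 Instances without a positive fraction

Assumption (H3) cannot be replaced by feasibility in Corollary 1. This follows by a routine reduction from a classical result on probabilistic automata; see [19, Thm. 1]. Given rational column-stochastic matrices $B_1,B_2$ and distinct unit vectors $e,f$, it is undecidable whether $f^\top B_{k_t}\cdots B_{k_1}e>1/2$ for some sequence $k_1,\dots,k_t$.

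Take $\delta=1/2$, two scenarios, and $Y=\{y\ge0:\mathbf1^\top y\le1\}$. Let $y_0=x_0e$ with $x_0\in[0,1]$, and let $y_t=B_ky_{t-1}$ in scenario $k$. Only the right-hand sides need be random. Indeed, each of these equations can be written as a bound on the $\ell_\infty$-norm of its residual, with right-hand side 0 when the equation applies and 1 otherwise. Impose $f^\top y_t\le\frac12\mathbf1^\top y_t$, and let the stage cost be $-\mathbf1^\top y_t$.

The constant state $y_t=0$ is feasible. The optimal value is 0 if a sequence as above exists, and $-2$ otherwise. Hence no algorithm approximates the optimal value with error less than 1 on all feasible instances of this form.

The same construction explains why we consider recourse with the bounds (H2) in force. Replace the constraint $f^\top y_t\le\frac12\mathbf1^\top y_t$ by an unbounded state $u_t\ge0$ with unit cost, subject to

$$u_{-1}=0,\qquad u_t\ge2u_{t-1},\qquad u_t\ge f^\top y_t-\tfrac12\mathbf1^\top y_t.$$

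Any positive $u_t$ leads to infinite expected cost, so the optimal value is unchanged. These instances have relatively complete recourse, stage costs bounded below, and a bounded optimal solution. Those properties alone therefore do not allow an algorithm that always stops with a certified gap of prescribed size.

## 6 Conclusions

For infinite-horizon stochastic LPs with explicit bounds and finitely many i.i.d. scenarios, any positive recourse fraction is enough for a Benders scheme to stop with an $\epsilon$-accurate lower bound. With a reserve, it also yields an exactly feasible policy and a deterministic gap. The fraction $\sigma$ plays the same role for constraints as $1-\delta$ plays for costs: it determines how many stages must be explored.

Three questions remain. The search in Proposition 2 is finite and independent of $\epsilon$, but we have not bounded its cost in terms of $\sigma$. We have not proved a lower bound that matches Theorem 1. Finally, we have not tested the algorithm numerically, so the practical cost of coupling the scenarios in each stage problem is unknown.
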